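# Optimal Random Access to Seeded Brownian Motion

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many calls to a random number generator are needed to evaluate a Brownian path stored as a single seed. At time resolution $1/L$, the seeded Brownian tree of the stochastic adjoint method makes about $\log_2 L$ calls and consumes $\Omega(\log^2 L)$ random bits. If each call returns $w$ bits, we show that the optimal number of calls is $(1+o(1))\log L/\log w+O(1)$ as $w\to\infty$, uniformly in $L$. The optimal number of bits is $\Theta(\log L)$. Both optima are attained by a new tree whose paths have exactly the Wiener law. The lower bound covers nonlinear, adaptive and approximate samplers.

## 1. Introduction

Adaptive solvers for stochastic differential equations (SDEs) evaluate the driving Wiener process at times that are not known in advance. The stochastic adjoint method must then revisit the same path in reverse. To avoid storing it, Li et al. (2019) introduced the *seeded Brownian tree*, which recomputes any value from one seed by bisection. A query at resolution $1/L$ draws about $\log_2L$ Gaussians. Later versions of the tree have the same cost (Li et al., 2020; Jelinčič et al., 2024).

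In this paper, we ask how much randomness such a query has to read. In Section 3, we construct the *rejection Brownian tree*, in which a midpoint depends on only a few digits of its two endpoints. The digits needed for many levels then fit in one generator output. In Section 4, we prove that no sampler does better, even in the leading constant. See Table 1 in Appendix A for a comparison with the original tree.

The closest earlier results concern the simple random walk. For words of at least logarithmic length, the order $\log L/\log w$ appears in a data structure of Yu (2019) and a sampling lower bound of Viola (2023). We obtain the exact Wiener law, identify the leading constant, and allow $w$ to stay fixed as $L$ grows, as it does for an actual generator.

## 2. Background

We recall the tree and define the cost of a query. Throughout, $\log$ has base 2, $L=2^n$ with $n\ge1$, and $\mathbb T_n=\{1/L,2/L,\dots,1\}$. The Wiener process $W$ has $m$ coordinates $W^{(a)}$.

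### 2.1. Seeded Brownian Tree

A *node* of depth $j$ is a time $v=i2^{-j}\in(0,1]$ with $i$ odd. For $j\ge1$, its *endpoints* are $v^\pm=v\pm2^{-j}$. Starting from $W_0=0$ and a standard Gaussian $W_1$, the tree sets

$$W_v=\tfrac12\,(W_{v^-}+W_{v^+})+2^{-(j+1)/2}\,\xi_v,\tag{1}$$

where the $\xi_v$ are independent standard Gaussians derived from the seed.

### 2.2. Seeded Samplers

We idealize the seeded generator as a family $H=(H_c)$ of independent uniform $w$-bit *words*, indexed by countably many addresses $c$. A *sampler* is a deterministic algorithm that receives $t\in\mathbb T_n$, calls $H$ at a set $Q_t$ of addresses, halts almost surely, and returns $Y_t\in\mathbb R^m$. It keeps no state between queries.

Addresses may depend on words already read. The model therefore includes both counter-based and splittable generators (Salmon et al., 2011; Claessen and Pałka, 2013).

Let $t\in\mathbb T_n$ and $a\in\{1,\dots,m\}$ be uniform and independent of everything else. The *cost* of a sampler is $q=\mathbb E|Q_t|$. It has *failure rate* $\gamma$ if $H$ can be coupled with a Wiener process $W$ so that

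$$\mathbb P\big(|Y^{(a)}_t-W^{(a)}_t|>L^{-1/2}\big)\le\gamma .$$

The tolerance $L^{-1/2}$ is the typical increment over one grid step. A sampler is *exact* if $\gamma=0$. We write $q^*(L,w,m)$ for the infimum of the costs of exact samplers.

## 3. Rejection Brownian Tree

In (1), the fine digits of $W_v$ depend on the fine digits of all its ancestors. We remove this dependence by proposing $W_v$ on a fixed dyadic lattice. Beyond their leading digits, the endpoints only decide whether the proposal is accepted.

Give each coordinate of each node an infinite *tape* of fair bits. Fix one coordinate and a node $v$ of depth $j$, and measure values in units of $\Delta_j=2^{-\lceil j/2\rceil}$. With $x^\pm=W_{v^\pm}/\Delta_j$ and $\mu=(x^-+x^+)/2$, we need

$$Z=W_v/\Delta_j\sim\mathcal N(\mu,\sigma^2),$$

where $\sigma^2=1$ for odd $j$ and $\sigma^2=1/2$ for even $j\ge2$. For $v=1$, take $x^\pm=0$ and $\sigma^2=1$. Define

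$$\lfloor x\rfloor_k=2^{-k}\lfloor2^kx\rfloor,\qquad \alpha_K(y)=2^{K-2}e^{-y^2/(2\sigma^2)} .$$

Algorithm 1 samples $Z$. Each trial uses fresh uniform variables $U,V\in[0,1]$ whose digits are read only when needed. The approximation $A$ comes from a fixed routine with input $(K,y,\sigma^2,k)$ and running time polynomial in $K+k$.

**Algorithm 1** Midpoint by Rejection

```
Input: tape of v, variance σ², access to the digits of x⁻ and x⁺.
z₀ = ⌊(⌊x⁻⌋ + ⌊x⁺⌋)/2⌋
repeat
    K = number of zeros read from the tape before the next one
    G = K or −1−K, according to the next bit
    k = 0
    repeat
        k = k + 1
        read the k-th binary digits of U and V from the tape
        y = z₀ + G + ⌊U⌋_k − (⌊x⁻⌋_k + ⌊x⁺⌋_k)/2
        A = α_K(y), computed to within 2^(−k)
    until |⌊V⌋_k − A| > 5·2^(−k)
until ⌊V⌋_k < A
return Z = z₀ + G + U     ▷ The rest of the tape gives the remaining digits of U.
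```

To answer a query $t$, we run Algorithm 1 along the bisection path $1,\frac12,\dots,t$ and return $\Delta_n\lfloor W_t/\Delta_n\rfloor$ in each coordinate. Further digits of an endpoint are copied from its own tape, without revisiting its ancestors.

It remains to place the tapes in words. Choose integers $h,b\ge1$ with $2^hmb\le w$. Cut the binary tree of nodes of positive depth into complete subtrees with $h$ levels, and attach $v=1$ to the top one. For each subtree, one *shared* word holds the first $b$ bits of all its tapes. Each node also has a sequence of *private* words, each holding the next $b$ bits of its $m$ tapes. When $w=1$, we instead give every bit its own address.

**Theorem 3.1:**
*The values $W_v$ have the joint law of a Wiener process at the dyadic times, and the tree is an exact sampler for every $n$. There is an absolute constant $C$ such that:*

*(i) If $2^hmb\le w$ and $x\ge0$, then with probability at least $1-e^{-x}$,*

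$$\max_{t\in\mathbb T_n}|Q_t|\le\Big\lceil\frac nh\Big\rceil+C\,\frac{n\log(2m)+x}{b}.$$

*The right side with $x=0$ also bounds the expectation of the left side.*

*(ii) If $w=1$, then $\mathbb E\max_t|Q_t|\le Cmn$.*

The proof is in Appendix E. The bounds hold for all $t$ at once, so they apply when a solver chooses its query times after seeing the path. The path does not depend on $n$, so the forward and backward solves may use different tolerances. A query retains only the current shared word and the data of at most three nodes.

## 4. Lower Bound for All Samplers

The following heuristic suggests the answer. Consider a word that is read by a fraction $p$ of all queries. It can help to correlate times at distance $\ell$ only if $p\gtrsim\ell$. On the other hand, describing the path at scale $\ell$ takes about $m/\ell$ bits, while $1/p$ such words hold only $w/p$ bits. This requires $p\lesssim\ell w/m$. Each call should therefore serve about $\log(w/m)$ of the $\log L$ dyadic scales.

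For an adaptive sampler, the popularity of a word depends on the contents of other words. We handle this by letting an observer buy words at a fixed price, and tracking its optimal profit as the price varies. This gives the next theorem, proved in Appendix F. Here $\log^+x=\max(0,\log x)$.

**Theorem 4.1:**
*Let $k\ge2$ be an integer, $\eta=2^{-k}$ and $n\ge3k+10$. Every sampler with failure rate $\gamma$ has cost*

$$q\ \ge\ \frac{1-3\gamma-3\eta}{1+16\eta}\cdot\frac{n-3k-10}{\lceil\log^+(w/m)\rceil+3k+11}.$$

The sampler may be designed for one value of $L$ and may use unlimited computation.

## 5. Optimal Query Cost

The two theorems determine the number of calls, the number of bits and the running time. See Appendix G for the proof.

**Theorem 5.1:**

*(i) For all sufficiently large $w$, all $m\le w/\log^4w$ and all $L$, with absolute implied constants,*

$$q^*(L,w,m)=\left(1+O\Big(\frac{\log\log w}{\log(w/m)}\Big)\right)\frac{\log L}{\log(w/m)}+O(1).$$

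*(ii) For all $m$ and all $L\ge4$, we have $q^*(L,1,m)=\Theta(m\log L)$.*

*(iii) Let $m=1$. Consider a word RAM with word length $w=\Theta(\log L)$, on which a call takes unit time per word of its address. Using a seed-independent table of size $L^{o(1)}$, the rejection tree answers each query in expected time $O(\log L/\log\log L)$. This order is optimal for exact samplers.*

By (ii), evaluating a consistent Brownian path to a given precision takes the same order of random bits as drawing one isolated Gaussian to that precision.

## Appendix A. Asymptotic Complexity Comparison

Table 1: Expected cost of one query for $m=1$. The last two entries for calls assume $w\to\infty$ and $\log w=o(\log L)$.

| Method | Random bits | Calls |
|---|---|---|
| Seeded Brownian tree (Li et al., 2019) | $\Omega(\log^2L)$ | about $\log L$, if one word suffices per Gaussian |
| Rejection Brownian tree (this work) | $O(\log L)$ | $(1+o(1))\log L/\log w$ |
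| Lower bound for exact samplers (this work) | $\Omega(\log L)$ | $(1-o(1))\log L/\log w$ |

## Appendix B. Additional Background

We justify the first row of Table 1. Unrolling (1) gives $W_t=\sum_j\Lambda_j(t)\xi_{v_j}$, where $v_j$ runs along the bisection path to $t$. For $1\le j\le n$, the function $\Lambda_j$ consists of hats of height $2^{-(j+1)/2}$.

Suppose that each $\xi_v$ is a function of its own tape, and that an algorithm almost surely computes this sum to within $L^{-1/2}$. Given the bits read, the tapes remain independent. Each term is therefore confined to an interval of length $2L^{-1/2}$. If $k_j$ bits of the tape of $v_j$ were read, the bound on the Gaussian density gives $2^{-k_j}\le L^{-1/2}/\Lambda_j(t)$.

At least half of all $t$ satisfy $\Lambda_j(t)\ge2^{-(j+3)/2}$, and hence $k_j\ge(n-j-3)/2$. Summing over $j$ gives $\Omega(n^2)$ bits on average. For fixed $w$, repacking the tapes of (1) therefore cannot attain the bound of Theorem 3.1.

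## Appendix C. Related Work

**Brownian Data Structures.** The tree of Li et al. (2019) builds on Gaines and Lyons (1997). Jelinčič et al. (2024) added time integrals and exact interpolation. The Brownian Interval (Kidger et al., 2021) speeds up queries by storing information about earlier ones, which places it outside our model. Giles et al. (2019) approximate a whole Brownian bridge with the optimal order of random bits. In their construction, a single value depends on order $\log^2L$ bits.

**Exact Sampling from Random Bits.** Revealing digits only when a comparison needs them goes back to von Neumann (1951) and Knuth and Yao (1976). Karney (2016) generates a Gaussian whose trailing digits are copied directly from the source, and Algorithm 1 borrows this representation. Our use of it differs in that the mean is also revealed lazily, by the same procedure at coarser scales. Beskos et al. (2012) sample Brownian midpoints by rejection for another purpose, namely to maintain bounds on the path.

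**Prefix Sums in the Cell-Probe Model.** For $w\ge7\log L$, Yu (2019) stores $L$ bits in $L+1$ bits and recovers any prefix sum with $O(\log L/\log w)$ probes. This matches the order of the lower bound of Pătraşcu and Viola (2010). Yu uses one word to make $w^{1/3}$ partial sums nearly conditionally independent, which is the closest precedent for our shared words.

Viola (2023) proved that sampling the prefix sums of uniform bits takes $\Omega(\log L/\log w)$ probes in the worst case. That bound tolerates much larger statistical error than ours, but leaves the constant unspecified. Theorem 4.1 supplies a constant for vanishing error. Indeed, the rescaled walk can be coupled with $W$ to uniform accuracy $O(L^{-1/2}\log L)$ with probability $1-o(1)$ (Komlós et al., 1975). Restricting to a dyadic subgrid of size $\Theta(L/\log^2L)$ gives the bound $(1-o(1))\log L/\log w$ when $w\to\infty$ and $\log w=o(\log L)$.

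Revealing popular addresses to decouple two computations is an idea of Impagliazzo and Rudich (1989), sharpened by Barak and Mahmoody (2009). Viola's separator plays a similar role. Lemma F.3 lets us do this at every scale without losing a factor of $q$ each time.

## Appendix D. Discussion

We found the optimal cost of random access to a seeded Brownian path, and a tree that attains it. The results are asymptotic. Algorithm 1 is not tuned, and we make no claim about its speed at double precision.

The lower bound concerns stateless queries for values of the path. It does not constrain a fixed-grid solver that needs only single increments. We have not determined the leading constant for $w=1$, or when $\log(w/m)=O(\log\log w)$. Our tree also does not produce the time integrals used by higher-order solvers, although Theorem 4.1 applies to any sampler that returns them together with $W_t$.

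## Appendix E. Proof of Theorem 3.1

The *load* $T$ of a run of Algorithm 1 is the number of tape bits read up to acceptance. The run inspects $x^\pm$ to at most $T$ binary places. Afterwards, $\lfloor Z\rfloor_k$ is available from the first $T+k$ bits of the tape. We ignore the null event that a tape is eventually constant.

**Lemma E.1 (One midpoint):**
*There is an absolute constant $\lambda>0$ such that, for all $x^\pm\in\mathbb R$ and $\sigma^2\in\{1/2,1\}$, Algorithm 1 returns $Z\sim\mathcal N(\mu,\sigma^2)$ and $\mathbb Ee^{\lambda T}\le2$.*

**Proof** We may give each trial its own independent triple $(G,U,V)$. Indeed, the bits that the algorithm then examines, followed by the unread digits of the accepted $U$, form a sequence of independent fair bits.

Consider one trial and write $Z=z_0+G+U$. On the unit interval selected by $G$, the proposal has density $2^{-K-2}$ and satisfies $|Z-z_0|\ge K$. Also $0\le\mu-z_0\le3/2$. Both facts remain true after truncating $U$ and $x^\pm$. Hence $K\le|y|+3/2$ for every $y$ between $Z-\mu$ and any of its truncated versions. For such $y$, completing the square gives

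$$\alpha_K(y)\le2^{|y|-1/2}e^{-y^2/2}\le0.9\,e^{-(|y|-\ln2)^2/2}<1,\qquad|\alpha_K'(y)|\le2|y|\,\alpha_K(y)\le3 .$$

Put $\alpha=\alpha_K(Z-\mu)$. In round $k$, the computed $y$ is within $2^{-k}$ of $Z-\mu$. Therefore $|A-\alpha|\le4\cdot2^{-k}$ and

$$\big|(\lfloor V\rfloor_k-A)-(V-\alpha)\big|\le5\cdot2^{-k}.$$

When the inner loop stops, it thus accepts exactly if $V<\alpha$. Let $D$ be its number of rounds. If $D>k$, then $|V-\alpha|\le10\cdot2^{-k}$, so $\mathbb P(D>k)\le20\cdot2^{-k}$.

The density of proposing and accepting $z$ is $\frac1{16}e^{-(z-\mu)^2/(2\sigma^2)}$. This proves that the output is $\mathcal N(\mu,\sigma^2)$, and that a trial succeeds with probability $p=\sigma\sqrt{2\pi}/16>1/10$.

A trial reads $X=K+2+2D$ bits. The tail of $X$ is exponentially small, uniformly in the inputs, so $\mathbb Ee^{\lambda X}\le1+1/30$ for some absolute $\lambda>0$. Summing over the number of rejections,

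$$\mathbb Ee^{\lambda T}=\frac{\mathbb E[e^{\lambda X};\text{accept}]}{1-\mathbb E[e^{\lambda X};\text{reject}]}\le\frac{p+1/30}{p-1/30}\le2.\qquad\blacksquare$$

**Proof of Theorem 3.1** Condition on all tapes of depth less than $j$. By Lemma E.1, the values at depth $j$ are independent and have the conditional laws prescribed by (1). Induction gives the Wiener law. The output has error less than $\Delta_n\le L^{-1/2}$ in each coordinate, so the sampler is exact.

**Counting bits.** Let $v_0=1,v_1,\dots,v_J=t$ be the bisection path. Let $T_j$ be the largest load among the $m$ coordinates of $v_j$, and put $S_t=\sum_{j\le J}T_j$.

For $j<J$, the nodes on the path that have $v_j$ as an endpoint are consecutive, say $v_{j+1},\dots,v_{j+e_j}$. Set $e_J=n-J$. Each node has two endpoints, so $\sum_je_j\le2n$.

For $i>j$, reading a value to $k$ places in units of $\Delta_i$ requires at most $k+i-j$ places in units of $\Delta_j$. The query therefore uses at most the first

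$$B_j=T_j+e_j+\sum_{i:\ v_j\text{ is an endpoint of }v_i}T_i$$

bits of each tape of $v_j$. Consequently,

$$\sum_jB_j\le2n+3S_t.\tag{2}$$

Given the tapes of smaller depth, $e^{\lambda T_j}$ has expectation at most $2m$. Iterating and then summing over $t$,

$$\mathbb E\exp\big(\lambda\max_tS_t\big)\le2^n(2m)^{n+1}\le(2m)^{3n}.\tag{3}$$

**Counting calls.** The query reads at most $\lceil n/h\rceil$ shared words. At $v_j$, it reads at most $\lceil B_j/b\rceil-1\le B_j/b$ private words. Part (i) follows from (2) and (3), by Markov's inequality for the tail and Jensen's inequality for the mean. For (ii), apply (2) and (3) with $m=1$ to each coordinate and add the results. ∎

## Appendix F. Proof of Theorem 4.1

Assume $q<\infty$ and put $u=w/m$. We first show that a short message cannot locate a Wiener path at many times. The proof combines the classical Kac–Khas'minskii moment bound with the entropy inequality.

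**Lemma F.1 (Prediction):**
*Let $\mathcal R$ be a finite-valued random variable, jointly distributed with $W$, with entropy at most $I$ bits. Let $(t,a)$ be uniform and independent of $(\mathcal R,W)$. For any functions $g_t$ with values in $\mathbb R^m$ and any $\delta\ge L^{-1/2}$,*

$$\mathbb P\big(|W_t^{(a)}-g_t^{(a)}(\mathcal R)|\le\delta\big)\le10\,\delta\sqrt{1+I/m}.$$

**Proof** Put $\beta=1+I/m$. For a fixed value $z$, let $N_a(z)$ be the fraction of $t\in\mathbb T_n$ with $|W_t^{(a)}-g_t^{(a)}(z)|\le\delta$.

An increment over $i\ge1$ grid steps falls in a given interval of length $2\delta$ with probability at most $2\delta/\sqrt{2\pi i/L}$. Expand $N_a(z)^p$ over ordered times $t_1\le\dots\le t_p$, apply the Markov property, and insert the factor $e^{\beta(1-t_p)}\ge1$. This gives

$$\mathbb EN_a(z)^p\le p!\,e^\beta\Big(\frac1L+\frac1L\sum_{i\ge1}\frac{2\delta\,e^{-\beta i/L}}{\sqrt{2\pi i/L}}\Big)^p\le p!\,e^\beta\rho^p,\qquad\rho=\frac1L+\delta\sqrt{\frac2\beta},$$

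where the sum was bounded by an integral. Thus $\mathbb Ee^{N_a(z)/(2\rho)}\le2e^\beta$. The coordinates are independent, so $f_z=\sum_aN_a(z)/(2\rho)$ satisfies $\mathbb Ee^{f_z}\le e^{m(\beta+1)}$.

Let $\nu$ be the probability mass function of $\mathcal R$. By Jensen's inequality,

$$\mathbb E\big[f_{\mathcal R}+\ln\nu(\mathcal R)\big]\le\ln\mathbb E\sum_z\nu(z)e^{f_z}\le m(\beta+1).$$

Hence $\mathbb Ef_{\mathcal R}\le I+m(\beta+1)=2m\beta$. The probability in the lemma equals $2\rho\,\mathbb Ef_{\mathcal R}/m$, so it is at most $4\rho\beta\le4x^2+6x$, where $x=\delta\sqrt\beta$. This proves the claim for $x\le1$, and the claim is trivial for $x>1$. ∎

An *exploration* is a decision tree of bounded depth that reads distinct words of $H$ without knowing $t$. Write $R$ for the set of addresses it reads and $\mathcal R$ for its transcript. A transcript with $i$ words has probability $2^{-wi}$, so $\mathcal R$ has entropy $w\,\mathbb E|R|$ bits. For uniform $t$, define

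$$p_c=\mathbb P(c\in Q_t\mid\mathcal R).$$

Unless the exploration is long, nearby queries must share a word that it has missed.

**Lemma F.2 (Collisions):**
*For every exploration, every $\ell=2^{-j}$ with $0\le j\le n$, and every $\eta\in(0,1]$,*

$$1-3\gamma-\eta\ \le\ \mathbb E\sum_{c\notin R}p_c\min(1,p_c/\ell)+40\sqrt{\frac{\ell\,(1+u\,\mathbb E|R|)}{\eta}}.\tag{4}$$

**Proof** Divide $\mathbb T_n$ into $1/\ell$ equal intervals. Let $\mathcal J$ be the interval containing $t$, and choose $s\in\mathcal J$ by an independent uniform offset. Then $s$ is also uniform on $\mathbb T_n$. We suppress the coordinate $a$. With $\delta_0=(\eta^{-1/2}+2)\sqrt\ell$, Chebyshev's inequality and $L^{-1/2}\le\sqrt\ell$ give

$$\mathbb P(|Y_s-Y_t|\le\delta_0)\ge1-2\gamma-\eta.\tag{5}$$

Let $\tilde H$ be an independent copy of $H$. Define $H'$ to equal $H$ on $R$ and $\tilde H$ elsewhere. Define $H''$ to equal $H$ on $R\cup Q_t$ and $\tilde H$ elsewhere. For fixed $t$, both $R$ and $R\cup Q_t$ are read by decision trees. Thus $H'$ and $H''$ each have the law of $H$, given $(s,t,a)$.

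Let $Y_s'$ and $Q_s'$ describe the query $s$ run on $H'$, and let $\mathcal C$ be the event that $Q_s'$ meets $Q_t\setminus R$. On $H''$, the query $t$ returns $Y_t$. Outside $\mathcal C$, the query $s$ on $H''$ returns $Y_s'$. Therefore

$$\mathbb P(|Y_s-Y_t|\le\delta_0)\le\mathbb P(\mathcal C)+\mathbb P(|Y_s'-Y_t|\le\delta_0).\tag{6}$$

**Bounding the first term.** Given $(\mathcal R,\mathcal J)$, the pairs $(s,H')$ and $(t,H)$ are independent and identically distributed. Put $p_{c,\mathcal J}=\mathbb P(c\in Q_t\mid\mathcal R,\mathcal J)$. Its average over $\mathcal J$ is $p_c$, so $p_{c,\mathcal J}\le\min(1,p_c/\ell)$. The union bound gives

$$\mathbb P(\mathcal C)\le\mathbb E\sum_{c\notin R}p_{c,\mathcal J}^2\le\mathbb E\sum_{c\notin R}p_c\min(1,p_c/\ell).$$

**Bounding the second term.** This term is at most $\gamma+\mathbb P(|Y_s'-W_t|\le4\sqrt{\ell/\eta})$. Condition on $\tilde H$ and the offset of $s$, which are independent of $(H,W,t,a)$. The vector $Y_s'$ is then a function of $(t,\mathcal R)$. Lemma F.1 with $I=w\,\mathbb E|R|$ bounds the last probability by the last term of (4).

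Combining these bounds with (5) and (6) proves the lemma. ∎

We now choose the exploration. Suppose it earns one unit for each word of $Q_t$ that it reads, and pays $2^{-j}$ for every word. Its optimal profit is

$$F_j=\sup_R\big\{\mathbb E|Q_t\cap R|-2^{-j}\,\mathbb E|R|\big\},\qquad j\in\mathbb Z .$$

The empty exploration is allowed, so $0\le F_j\le F_{j+1}\le q$.

**Lemma F.3 (Near-optimal explorations):**
*If an exploration attains $F_j$ to within $\zeta$, then*

$$\mathbb E|R|\le2^{j+1}(F_{j+1}-F_j+\zeta),\tag{7}$$

$$\mathbb E\sum_{c\notin R}(p_c-2^{-i})^+\le F_i-F_j+\zeta\qquad\text{for all }i\ge j.\tag{8}$$

**Proof** At price $2^{-j-1}$, the same exploration has profit at least $F_j-\zeta+2^{-j-1}\mathbb E|R|$. This proves (7).

For (8), extend the exploration by reading every $c\notin R$ with $p_c>2^{-i}$. There are finitely many transcripts, and $\sum_cp_c<\infty$ for each, so the extension has bounded depth. The added set is determined by $\mathcal R$. At price $2^{-i}$, its expected profit is therefore exactly the left side of (8). The original part contributes at least $F_j-\zeta$, and the total is at most $F_i$. ∎

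**Proof of Theorem 4.1** Put $r=\lceil\log^+u\rceil+2k+10$, so that $2^r\ge1024\,u/\eta^2$. Fix $j$ with $3k+11\le j\le n$ and let $\ell=2^{-j}$. Apply Lemma F.2 to an exploration that attains $F_{j-r}$ to within $\zeta$.

**The information term.** Write $d=F_{j-r+1}-F_{j-r}+\zeta$. By (7), $\ell u\,\mathbb E|R|\le\eta^2d/512$. Since $\ell\le2^{-11}\eta^3$, the last term of (4) is at most

$$40\sqrt{\ell/\eta}+40\sqrt{\eta d/512}\ \le\ \eta+2\sqrt{\eta d}\ \le\ 2\eta+d .$$

**The collision term.** For all $y\ge0$,

$$y\min(1,y)\le(y-\eta)^++8\sum_{i\ge k}2^{-i}(y-2^{-i})^+.\tag{9}$$

To check this, recall that $\eta\le1/4$ and consider three cases.

- If $y\ge1/2$, the term $i=k$ contributes at least $\eta$, so the right side is at least $y$.
- If $2\eta\le y\le1/2$, then $y^2\le y/2\le y-\eta$.
- If $0<y<2\eta$, the index $i>k$ with $y/4<2^{-i}\le y/2$ contributes at least $y^2$.

Apply (9) with $y=p_c/\ell$, multiply by $\ell$, and use (8). Substituting both estimates into (4) and letting $\zeta\to0$, we obtain

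$$1-3\gamma-3\eta\le(F_{j-r+1}-F_{j-r})+(F_{j+k}-F_{j-r})+8\sum_{i\ge k}2^{-i}(F_{j+i}-F_{j-r}).\tag{10}$$

**Summing over scales.** The sequence $F$ is nondecreasing with values in $[0,q]$. Hence $\sum_{j\in\mathbb Z}(F_{j+p}-F_j)\le pq$ for every integer $p\ge1$. Also $\sum_{i\ge k}2^{-i}(i+r)=2\eta(k+r+1)$. Summing (10) over the $n-3k-10$ values of $j$ gives

$$(1-3\gamma-3\eta)(n-3k-10)\le(1+16\eta)(k+r+1)\,q .$$

Since $k+r+1=\lceil\log^+u\rceil+3k+11$, this is the theorem. ∎

## Appendix G. Proof of Theorem 5.1

**Part (i).** Put $u=w/m$, $b=\lceil\log^3w\rceil$ and $h=\lfloor\log(u/b)\rfloor$. For large $w$, the assumption $u\ge\log^4w$ gives

$$h\ge\log u-3\log\log w-2\ge\tfrac15\log u .$$

Theorem 3.1(i) bounds the cost by $n/h+1+O(n/\log^2w)$, which has the required form.

For the lower bound, use Theorem 4.1 with $\gamma=0$ and $k=\lceil\log\log u\rceil$. If $n<3k+10$, then $n/\log u=O(1)$ and there is nothing to prove.

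**Part (ii).** The upper bound is Theorem 3.1(ii). Conversely, a halting transcript with $k$ bits has probability $2^{-k}$. On this event, $W_t$ lies almost surely in a fixed cube of side $2L^{-1/2}$, and such a cube has probability at most $(tL)^{-m/2}$. Thus $k\ge\frac m2\log(tL)$. Averaging over $t$ and using $L!\ge(L/e)^L$ gives $q\ge\frac m2(n-\log e)$.

**Part (iii).** The lower bound follows from (i). For the upper bound, assume $n$ is large and take $b=\lceil\log^2n\rceil$ and $h=\lfloor\frac14\log n\rfloor$. Then $2^hb\le w$ and $h\le b/3$.

Call a query *regular* if every node on its path has load at most $b/3$ and satisfies $|x^+-x^-|\le n$. The difference $x^+-x^-$ is a centered Gaussian of variance at most 4. Together with Lemma E.1, this shows that a fixed query is irregular with probability $n^{-\omega(1)}$.

Evaluate the node $v=1$ directly, which takes constant expected time. Now consider the passage of a regular query through one subtree, whose top node has depth $j$ and endpoint values $x^\pm$. The passage inspects $x^\pm$ to at most $h+b/3\le b$ places. It reads at most $b/3+h+b/3\le b$ bits of each tape in the subtree.

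Adding a common integer to $x^\pm$ only translates the values generated. This is because $\Delta_j/\Delta_i$ is an integer for $i\ge j$, and the acceptance test depends only on differences. Up to translation, the passage is therefore determined by:

- the parity of $j$ and the position of $t$ among the nodes of the subtree;
- the at most $2^hb$ tape bits in the shared word;
- the two numbers $\lfloor x^\pm\rfloor_b-\lfloor x^-\rfloor$.

These data occupy $O(n^{1/3})$ bits, so they index a table of size $L^{o(1)}$. An entry either reports that a regularity limit was exceeded, or identifies the next two endpoints (or $t$ itself). For each such node, it records the digits fixed so far and the current tape position.

The values involved fit in $O(1)$ words. Extending them to $b$ places in the next unit takes $O(b)$ tape bits, hence $O(1)$ calls and word operations. Each subtree thus takes constant time. Copying the final digits of $W_t$ takes time $O(n/b)$, so a regular query takes time $O(n/h)=O(n/\log n)$ after the root.

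If a limit is exceeded, restart and run the algorithm of Section 3 directly. This takes time polynomial in $n+S_t$. By Lemma E.1, each load has bounded moments of every fixed order, so this time has second moment $n^{O(1)}$. By the Cauchy–Schwarz inequality, restarts add $o(1)$ to the expected time. ∎
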